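\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\te}{\theta}
\newcommand{\vep}{\varepsilon}
\newcommand{\mle}{\hat\theta_n}
\newcommand{\post}{\pi^{(n)}_\ell}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Consistent Learning from Multinomial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beliefs about the law of independent observations with $k$ possible values can be updated through a loss function instead of the likelihood. For $k=2$, Bissiri and Walker showed that a continuously differentiable loss gives a consistent posterior for every prior exactly when it is strictly proper. We determine when this equivalence holds for general $k$, for one fixed prior with a positive continuous density, and for the losses with a given modulus of continuity $\omega$. For almost sure consistency, it holds if and only if
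\[
\int_0^1 \{r/\omega(r)\}^{(k-4)/2}\,\diff r/r=\infty .
\]
In particular, it holds for all continuous losses if and only if $k\le 4$. For consistency in probability, it holds if and only if $k=2$ or $\omega(r)=O(r)$.

\medskip\noindent\emph{Keywords:} Asymptotics; Gibbs posterior; Loss function; Proper scoring rule; Random walk.
\end{abstract}

\section{Introduction}

The purpose of this paper is to find out what posterior consistency requires of a loss function when the observations take finitely many values. Let $X_1,X_2,\dots$ be independent and identically distributed on $\{1,\dots,k\}$, with an unknown probability vector $\te$. Suppose that a loss $\ell_i(t)$ is incurred if the vector $t$ is proposed and the value $i$ is observed. Given a prior $\pi$, one can select an updated distribution $\nu$ by minimizing the cumulative loss
\begin{equation}\label{cumul}
\sum_{j=1}^n\int \ell_{X_j}(t)\,\nu(\diff t)+\KL(\nu,\pi),
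\end{equation}
where $\KL$ is the Kullback--Leibler divergence. The solution is known as a Gibbs posterior, and it is the Bayesian posterior when $\ell_i(t)=-\ln t_i$. See Bissiri, Holmes and Walker (2016) for the general framework.

Bissiri and Walker (2010, Proposition 1) characterized the losses that lead to consistency in the Bernoulli case. They take $k=2$ and $\ell_i(t)=f(t_i)$ with $f\in C^1(0,1)$. They show that the posterior is almost surely consistent, for every $\te$ and every prior whose support contains $\te$, if and only if the expected loss is always uniquely minimized at the true value. In the language of scoring rules (Savage, 1971; Gneiting and Raftery, 2007), the loss has to be strictly proper. Bissiri and Walker (2012) went on to use consistency over a wider class of models as an argument for the logarithmic loss.

Later work has mainly provided sufficient conditions, in far more general spaces. Convergence to a point is derived from a unique or well separated minimizer of the expected loss; see Miller (2021), Martin and Syring (2022, Theorem 1), Pacchiardi, Khoo and Dutta (2024) and Mildner (2026, Proposition 3.7). Without uniqueness, the results of Berk (1966), McGoff, Mukherjee and Nobel (2022) and Mildner (2026) give concentration near the set of minimizers. They do not say whether the posterior can find the true value inside that set.

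Our concern is the converse question, asked for the single prior which is actually in use. If the posterior is consistent whatever the value of $\te$, must the loss be strictly proper? We give an exact answer in terms of $k$ and the regularity of the loss, for any prior with a positive continuous density. Almost sure consistency does force strict propriety for every continuous loss if $k\le4$, and for every locally Lipschitz loss whatever $k$ is. However, for $k\ge5$ there are continuous losses whose expectation has a whole segment of minimizers, and whose posterior still converges almost surely to the true value, at every $\te$. An integral test separates the two situations.

The test comes from the one of Dvoretzky and Erd\H{o}s (1951) for the rate of escape of a random walk. The work lies in connecting it to the posterior. In one direction we need a bound which is valid for an arbitrary loss, for which no Laplace approximation is available. In the other direction we need a loss which attains that bound. The proofs are collected in the Appendix.

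\section{Preliminaries}

Fix $k\ge2$ and let $\Theta=\{t\in(0,1)^k:\sum_i t_i=1\}$. Open sets, balls and Lebesgue measure refer to the affine hull of $\Theta$, and $|\cdot|$ is the Euclidean norm. Under $P_\te$ the observations are independent with $P_\te(X_j=i)=\te_i$. The vector of relative frequencies of the first $n$ observations is denoted by $\mle$.

A \emph{loss} is a continuous function $\ell:\Theta\to[0,\infty)^k$. We write
\[
R(x,t)=\sum_{i=1}^k x_i\,\ell_i(t),\qquad D(x,t)=R(x,t)-R(x,x),
\]
where $R$ is also defined for $x$ in the closure of $\Theta$. The minimizer of \eqref{cumul} is
\begin{equation}\label{posterior}
\post(A)=\frac{\int_A e^{-nR(\mle,t)}\,\pi(\diff t)}{\int_\Theta e^{-nR(\mle,t)}\,\pi(\diff t)},
\end{equation}
because \eqref{cumul} differs from $\KL(\nu,\post)$ by a term free of $\nu$. When $\mle\in\Theta$, one can replace $R$ by $D$ in \eqref{posterior}.

The posterior is \emph{strongly consistent at $\te$} if $\post(|t-\te|\ge\vep)\to0$, $P_\te$-a.s., for every $\vep>0$. It is \emph{weakly consistent at $\te$} if the same convergence holds in probability. When no point is mentioned, consistency is required at every $\te\in\Theta$. A prior has \emph{full support} if it charges every nonempty open subset of $\Theta$. It is \emph{regular} if it has a positive continuous density on $\Theta$. The density need not be bounded, so every Dirichlet prior is regular.

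The loss is \emph{proper} if $D\ge0$ on $\Theta^2$. In that case we call
\[
K(\te)=\{t\in\Theta: D(\te,t)=0\}
\]
a \emph{tie set}. It is the set of minimizers of the expected loss under $P_\te$. The tie sets are convex and form a partition of $\Theta$ (Lemma \ref{geom}). A proper loss is \emph{strictly proper} if all of them are singletons.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The class $C^\omega$ consists of the losses such that, on each compact subset of $\Theta$, $|\ell(t)-\ell(t')|\le C\omega(|t-t'|)$ for some constant $C$. Every loss belongs to some $C^\omega$. Indeed, it admits a modulus $\omega_j$ on each member of a sequence of compact convex sets exhausting $\Theta$, and one can take $\omega=\sum_{j\ge1}2^{-j}\omega_j$. For an integer $c\ge0$, put
\[
I_c(\omega)=\int_0^1\Big(\frac{r}{\omega(r)}\Big)^{(c-2)/2}\,\frac{\diff r}{r}.
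\]
Since $\omega(r)\ge r$ on $[0,1]$, this is nonincreasing in $c$, and it is infinite for $c\le2$.

\section{Theory}

Two implications are elementary, for any prior with full support (Lemma \ref{easy}). A strictly proper loss gives strong consistency, and weak consistency forces the loss to be proper. So everything depends on the proper losses which have ties.

\subsection{Consistency}

The following is the main result.

\begin{proposition}\label{main}
Let $k\ge2$, let $\omega$ be a modulus and let $\pi$ be a regular prior. The following statements are equivalent:
\begin{enumerate}
\item[(i)] for every $\ell\in C^\omega$, the posterior $\post$ is strongly consistent if and only if $\ell$ is strictly proper;
\item[(ii)] $\displaystyle\int_0^1\Big(\frac{r}{\omega(r)}\Big)^{(k-4)/2}\,\frac{\diff r}{r}=\infty$.
\end{enumerate}
If ``strongly'' is replaced by ``weakly'', then (i) holds if and only if $k=2$ or $\omega(r)=O(r)$ as $r\to0$.
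\end{proposition}

The table gives, for some classes of losses, the exact values of $k$ for which consistency is equivalent to strict propriety.

\begin{center}
\begin{tabular}{lcc}
\hline
Class of losses & Strong consistency & Weak consistency\\
\hline
All continuous losses & $k\le4$ & $k=2$\\
$\omega(r)=r^\alpha$, $0<\alpha<1$ & $k\le4$ & $k=2$\\
$\omega(r)\asymp r\{\ln(1/r)\}^p$ as $r\to0$, $p>0$ & $k\le4+2/p$ & $k=2$\\
Locally Lipschitz losses & every $k$ & every $k$\\
\hline
\end{tabular}
\end{center}

The last row covers all $C^1$ losses. It extends the equivalence of Bissiri and Walker (2010) to any $k$ and to losses of any form, and it requires only convergence in probability under one prior.

Proposition \ref{main} follows from two more precise results. Together they identify the dimensions of the ties that a consistent posterior can tolerate.

\begin{proposition}\label{neg}
Let $\ell\in C^\omega$ be proper, with a tie set $K$ of dimension $m\ge1$, and put $c=k-1-m$. Let $\pi$ be regular and let $\te$ be any point in the relative interior of $K$.
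\begin{enumerate}
\item[(a)] If $I_c(\omega)=\infty$, there is $\vep>0$ such that $\limsup_n\post(|t-\te|\ge\vep)>0$, $P_\te$-a.s.
\item[(b)] If $c=0$ or $\omega(r)=O(r)$, then $\post$ is not weakly consistent at $\te$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pos}
Let $1\le m\le k-1$ and $c=k-1-m$.
\begin{enumerate}
\item[(a)] If $I_c(\omega)<\infty$, there is a bounded proper loss in $C^\omega$, with a tie set of dimension $m$, whose posterior is strongly consistent for every regular prior.
\item[(b)] If $c\ge1$ and $\omega(r)/r$ is unbounded, the same is true with weak consistency.
\end{enumerate}
\end{proposition}

The mechanism can be described informally. The expected loss does not distinguish between the points of $K$, but the empirical loss can do so, because $\mle$ usually lies outside $K$. If $\mle$ is at distance $r$ from $K$, the advantage that any parameter value can gain over $K$ in the exponent of \eqref{posterior} is at most of order $n\,r\,\omega(r)$. Now $nr$ is the norm of a $c$-dimensional random walk. For $c\le2$ the walk is recurrent, and the advantage is lost infinitely often. For $c\ge3$ the outcome depends on how fast the walk escapes.

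For an example with $k=5$, write $t=o+u+v$. Here $o$ is the centre of $\Theta$, $u$ lies on a line, and $v$ lies in the three-dimensional orthogonal complement of that line. For small $\rho>0$ and large $C_0$, consider the concave function
\[
H(t)=C_0-\frac{2}{3}\,\frac{|v|^{3/2}}{\sqrt{2-|u|^2}}-(|u|-\rho)_+^4 ,
\]
and let $R(\cdot,t)$ be its tangent affine function at $t$. The resulting loss is constant on the segment $\{v=0,\ |u|\le\rho\}$. Its posterior is nevertheless strongly consistent, including at the points of this segment. This is the case $L(r)=r^{-1/2}$, $r\le1$, of the construction in the Appendix.

Positivity of the prior density cannot be replaced by full support, even for smooth losses.

\begin{proposition}\label{prior}
For every $k\ge3$ there exist a real analytic loss which is proper but not strictly proper, and a prior with full support and a bounded continuous density, such that $\post$ is strongly consistent.
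\end{proposition}

\subsection{The choice of the loss function}

We now return to losses which depend only on the probability given to the observed value. For these, full support of the prior is enough.

\begin{proposition}\label{local}
Let $\ell_i(t)=f(t_i)$, where $f:(0,1)\to[0,\infty)$ is continuous, and let $\pi$ have full support. Then weak consistency, strong consistency and strict propriety are equivalent. They hold if and only if:
\begin{enumerate}
\item[(a)] for $k=2$, the function $g(x)=f(x)-f(1-x)$ is strictly decreasing and is the derivative of $xf(x)+(1-x)f(1-x)$;
\item[(b)] for $k\ge3$, $f(x)=-M\ln x+M'$ for some $M>0$ and $M'\ge0$.
\end{enumerate}
If $f\in C^1(0,1)$, the condition in (a) says that $xf'(x)=(1-x)f'(1-x)$ on $(0,1)$ and that $f$ is strictly decreasing.
\end{proposition}

The description of the proper losses of this form is classical; see Acz\'el and Pfanzagl (1966), Savage (1971) and Fischer (1972). A short proof is included for completeness. By (b), consistency under one prior already forces Bayes' rule, up to a power of the likelihood, as soon as there are three possible values.

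Bissiri and Walker (2010) state their differential condition with $f'<0$ everywhere, which is slightly too strong. The function $f(x)=\int_x^1(1-y)(1-2y)^2\,\diff y$ satisfies (a), although $f'(1/2)=0$.

\section{Discussion}

We have found when strict propriety of a loss is necessary, as well as sufficient, for consistent learning from multinomial observations. Under a regular prior, the usual assumption of a unique minimizer costs nothing for locally Lipschitz losses. For merely continuous losses and almost sure convergence, it costs nothing up to four categories and is a real restriction from five onwards.

When the integral in Proposition \ref{main} converges, Propositions \ref{neg} and \ref{pos} say which dimensions of ties can occur. They do not give a test for the consistency of each individual loss with ties. That question remains open, as does the case of infinite sample spaces.

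\section*{Appendix}

Let $d=k-1$ and $V=\{v\in\BR^k:\sum_iv_i=0\}$. The letters $C$ and $\kappa$ denote positive finite constants which may change from line to line. They may depend on the loss, the prior and $\te$, but not on $n$ or on the data. We start with some standard properties of proper losses; compare Williamson, Vernet and Reid (2016).

\begin{lemma}\label{geom}
Let $\ell$ be proper and let $x,t,\te\in\Theta$.
\begin{enumerate}
\item[(a)] $D(x,t)\le|x-t|\,|\ell(x)-\ell(t)|$.
\item[(b)] If $t'$ lies on the segment from $x$ to $t$, then $D(x,t')\le D(x,t)$.
\item[(c)] $K(\te)=\{t:\ell(t)=\ell(\te)\}$, and this set is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $D(x,t)+D(t,x)=\ip{x-t}{\ell(t)-\ell(x)}$.

For (b), let $t'=(1-\lambda)x+\lambda t$ with $0<\lambda<1$. The inequality $R(t',t')\le R(t',t)$ reads
\[
(1-\lambda)\{R(x,t')-R(x,t)\}\le\lambda\{R(t,t)-R(t,t')\},
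\]
and the right-hand side is at most zero.

For (c), define the affine function
\begin{equation}\label{h}
h_t(x)=R(x,t)-R(x,\te)=D(x,t)-D(x,\te)\ \ge\ -D(x,\te).
\end{equation}
If $t\in K(\te)$, then $h_t(\te)=0$, while $h_t(x)\ge-o(|x-\te|)$ by (a). Hence $h_t$ vanishes on $\Theta$. Since $\Theta$ spans $\BR^k$, we get $\ell(t)=\ell(\te)$. The converse is obvious. By symmetry, $K(\te)$ is also the zero set of $D(\cdot,\te)$. This function is nonnegative, and it is convex because $R(x,x)=\min_tR(x,t)$ is concave. So $K(\te)$ is convex.
\end{proof}

\begin{lemma}\label{easy}
Let $\pi$ have full support.
\begin{enumerate}
\item[(a)] If $\post$ is weakly consistent, then $\ell$ is proper.
\item[(b)] Let $\ell$ be proper, and let $U\supset K(\te)$ be open and convex, with compact closure in $\Theta$. Then $\post(U)\to1$, $P_\te$-a.s. In particular, $\post$ is strongly consistent at $\te$ if $K(\te)=\{\te\}$.
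\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $R(\te,t_1)<R(\te,\te)$. By continuity, there are $\eta>0$ and neighbourhoods $U_0$ of $\te$ and $U_1$ of $t_1$ such that $R(x,t)\ge R(x,t')+\eta$ for $x,t\in U_0$ and $t'\in U_1$. Almost surely $\mle\in U_0$ eventually, and then $\post(U_0)\le e^{-n\eta}/\pi(U_1)$. So consistency fails at $\te$.

(b) Let $3\eta>0$ be the minimum of $D(\te,\cdot)$ on $\partial U$. Choose a neighbourhood $U_0\subset U$ of $\te$ such that, for $x\in U_0$, one has $D(x,\cdot)\ge2\eta$ on $\partial U$ and $D(x,\cdot)\le\eta$ on $U_0$. By Lemma \ref{geom}(b), $D(x,\cdot)\ge2\eta$ on all of $U^c$. Hence $\post(U^c)\le e^{-n\eta}/\pi(U_0)$ whenever $\mle\in U_0$.
\end{proof}

In the next two lemmas, $\te\in\Theta$ is fixed and $W$ is a subspace of $V$ of dimension $c\ge1$, with orthogonal projection $\Pi_W$. We put
\[
w_n=\Pi_W(\mle-\te),\qquad T_n=nw_n .
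\]
Under $P_\te$, the sequence $(T_n)$ is a centred random walk with $\mean|T_n|^2\le n$.

\begin{lemma}\label{llt}
There are $\beta\ge1$ and $n_0$ such that
\begin{align}
P_\te(|T_n-y|\le b)&\le C\,(b^2/n)^{c/2} && (n\ge1,\ b\ge1,\ y\in W),\label{up}\\
P_\te(|T_n|\le\beta b)&\ge\kappa\,(b^2/n)^{c/2} && (n\ge n_0,\ 1\le b\le\sqrt n).\label{low}
\end{align}
\end{lemma}

\begin{proof}
Let $x$ be a possible value of $\mle$, and put $v=n(x-\te)$ and $\te_{\min}=\min_i\te_i$. We have
\[
\frac{|v|^2}{2n}\le n\KL(x,\te)\le\frac{|v|^2}{n\te_{\min}} .
\]
If $\min_ix_i\ge\te_{\min}/2$, Stirling's formula gives $P_\te(\mle=x)\asymp n^{-d/2}e^{-n\KL(x,\te)}$, uniformly in $x$ and $n$. Otherwise $|v|\ge n\te_{\min}/2$, and we use $P_\te(\mle=x)\le e^{-n\KL(x,\te)}$. In both cases,
\[
P_\te(\mle=x)\le Cn^{-d/2}e^{-|v|^2/(4n)} .
\]

The vectors $v$ belong to a translate of the lattice $V\cap\mathbb Z^k$. Attach to each point of this translate a copy of a fixed fundamental cell containing it, of diameter $\beta_0$. For $v'$ in the cell of $v$ we have $|v|^2\ge|v'|^2/2-\beta_0^2$. So the left-hand side of \eqref{up} is at most
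\[
Cn^{-d/2}\int_{\{|\Pi_Wv'-y|\le b+\beta_0\}}e^{-|v'|^2/(8n)}\,\diff v'\le Cn^{-c/2}b^c .
\]

For \eqref{low}, put $\beta=1+\beta_0$. At least $\kappa n^{(d-c)/2}b^c$ cells meet the set
$\{|\Pi_Wv'|\le b,\ |v'-\Pi_Wv'|\le\sqrt n\}$. Their lattice points satisfy $|\Pi_Wv|\le\beta b$ and $|v|\le(2+\beta_0)\sqrt n$. For large $n$, each of them is a possible value of $n(\mle-\te)$ and has probability at least $\kappa n^{-d/2}$.
\end{proof}

Call $L:(0,\infty)\to[1,\infty)$ a \emph{gauge} if it is continuous, nonincreasing and equal to one on $[1,\infty)$, and if $rL(r)$ is nondecreasing. Given a gauge, let $Q(r)=r^2L(r)$ and $Q(0)=0$. Then
\begin{equation}\label{Q}
\lambda Q(r)\le Q(\lambda r)\le\lambda^2Q(r)\qquad(\lambda\ge1).
\end{equation}
A modulus $\omega$ defines a gauge $L_\omega$ by $L_\omega(r)=\omega(r)/r$ for $r\le1$. Let $\BN_j$ be the set of integers in $[2^j,2^{j+1})$.

Parts (a) and (b) of the next lemma are a form of the test of Dvoretzky and Erd\H{o}s (1951) and, for $c=2$, of planar recurrence. We need the divergent case along a prescribed set of times, so we give a proof. It uses the second moment method, as in Kochen and Stone (1964).

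\begin{lemma}\label{walk}
Let $L$ be a gauge and let $I=\int_0^1L(r)^{-(c-2)/2}\,\diff r/r$.
\begin{enumerate}
\item[(a)] If $I<\infty$, then $nQ(|w_n|)\to\infty$, $P_\te$-a.s.
\item[(b)] Let $c\ge2$ and $I=\infty$, and let $\cJ\subset\BN$ have positive lower density. Then, $P_\te$-a.s., $nQ(|w_n|)\le2\beta^2$ for infinitely many $n\in\bigcup_{j\in\cJ}\BN_j$.
\item[(c)] If $L(r)\to\infty$ as $r\to0$, then $nQ(|w_n|)\to\infty$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $r_j$ by $Q(r_j)=2^{-j}$, and put $b_j=2^jr_j$. Then $r_0=1$, and \eqref{Q} gives $\sqrt2\le r_j/r_{j+1}\le2$. Hence $1\le b_j\le2^{j/2}$. Also $b_j^22^{-j}=1/L(r_j)$. Let
\[
a_j=(b_j^22^{-j})^{(c-2)/2}=L(r_j)^{-(c-2)/2}.
\]
For $c\ge2$ this sequence is nonincreasing, and $\sum_ja_j<\infty$ if and only if $I<\infty$. For $n\in\BN_j$ and $A\ge2$, \eqref{Q} also gives
\begin{equation}\label{translate}
|T_n|>Ab_j\ \Rightarrow\ nQ(|w_n|)\ge A/2,\qquad
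|T_n|\le\beta b_j\ \Rightarrow\ nQ(|w_n|)\le2\beta^2 .
\end{equation}
Part (c) follows at once, because $P_\te(|T_n|\le Ab_j)\le CA^cL(r_j)^{-c/2}$ by \eqref{up}.

(a) Here $c\ge3$ and $L(r_j)\to\infty$. Fix $A\ge2$, put $b=Ab_j$, and take $j$ so large that $b^2\le2^j$. Let $\tau$ be the first $n\in\BN_j$ with $|T_n|\le b$, and let $\tau=\infty$ if there is none. For $0\le l\le b^2$, Chebyshev's inequality gives $P_\te(|T_l|\le2b)\ge3/4$. By the strong Markov property and \eqref{up},
\[
\tfrac34\,b^2\,P_\te(\tau<\infty)\le\sum_{2^j\le n<2^{j+2}}P_\te(|T_n|\le3b)\le C\,2^j(b^22^{-j})^{c/2}.
\]
So $P_\te(\tau<\infty)\le CA^{c-2}a_j$, which is summable. The Borel--Cantelli lemma and \eqref{translate} give $\liminf_nnQ(|w_n|)\ge A/2$ a.s., and $A$ is arbitrary.

(b) Let $\tilde b_j=b_j$ if $c\ge3$, and $\tilde b_j=1$ if $c=2$. In both cases $\tilde b_j\le b_j$ and $a_j=(\tilde b_j^22^{-j})^{(c-2)/2}$. Define
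\[
Y_j=\tilde b_j^{-2}\,\#\{n\in\BN_j:|T_n|\le\beta\tilde b_j\}.
\]
By Lemma \ref{llt}, $\kappa a_j\le\mean Y_j\le Ca_j$ for large $j$. We discard the finitely many other $j$ from $\cJ$.

If $i\ge j+2$, $n\in\BN_j$ and $n'\in\BN_i$, then $n'-n\ge2^{i-1}$. The Markov property and \eqref{up} therefore give $\mean Y_jY_i\le Ca_ja_i$. If $i\in\{j,j+1\}$, they give
\[
\mean Y_jY_i\le Ca_j\,\tilde b_i^{-2}\Big[1+\sum_{l=1}^{2^{j+2}}\min\{1,(\tilde b_i^2/l)^{c/2}\}\Big]
\le\begin{cases}Ca_j,&c\ge3,\\ C(j+1),&c=2.\end{cases}
\]

Let $S_J$ and $\sigma_J$ be the sums of $Y_j$ and of $a_j$ over $j\in\cJ$, $j\le J$. There is an integer $p$ such that the $i$th element of $\cJ$ is at most $p\,i$ for every $i\ge1$. Since $(a_j)$ is nonincreasing and not summable, $\sigma_J\to\infty$. If $c=2$, then $a_j=1$ and $\sigma_J\ge\kappa J$ for large $J$. In both cases, for large $J$,
\[
\mean S_J\ge\kappa\sigma_J,\qquad \mean S_J^2\le C\sigma_J^2 .
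\]
By the Paley--Zygmund inequality, $P_\te(S_J\ge\mean S_J/2)$ is bounded away from zero. As $S_J$ is nondecreasing, it tends to infinity with positive probability. Hence, with positive probability, $Y_j>0$ for infinitely many $j\in\cJ$. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt--Savage law. The claim follows from \eqref{translate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{neg}]
By Lemma \ref{geom}(c), $K=K(\te)$. Let $E$ be the linear span of $K-\te$, and let $W$ be its orthogonal complement in $V$, so that $\dim W=c$. Define $w_n$ as above, with $w_n=0$ if $c=0$, and let $Q$ correspond to the gauge $L_\omega$. For $\lambda>0$, put
\[
Z(\lambda,A)=\int_Ae^{-\lambda D(\te,t)}\,\pi(\diff t),\qquad Z(\lambda)=Z(\lambda,\Theta).
\]
We use the affine functions $h_t$ of \eqref{h}. Note that $h_t(y)=D(y,t)\ge0$ for $y\in K$.

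\emph{Step 1: comparison of the posterior with $Z$.} Let $x_\pm=\te\pm2(\mle-\te)$ and $y_\pm=x_\pm\mp2w_n$. Suppose that $\mle$ lies in a sufficiently small fixed neighbourhood of $\te$, as it eventually does almost surely. Then these four points lie in a fixed compact ball in $\Theta$, and $y_\pm\in K$. Since $\ell(y_\pm)=\ell(\te)$, Lemma \ref{geom}(a) gives
\[
D(x_\pm,\te)=D(x_\pm,y_\pm)\le C|w_n|\,\omega(2|w_n|)\le C_1Q(|w_n|)
\]
for a constant $C_1$. By \eqref{h}, for every $t\in\Theta$,
\[
h_t(\te)\pm2\{h_t(\mle)-h_t(\te)\}=h_t(x_\pm)\ge-C_1Q(|w_n|).
\]
As $h_t(\te)=D(\te,t)$, this means that
\[
|h_t(\mle)-D(\te,t)|\le\tfrac12D(\te,t)+\tfrac12C_1Q(|w_n|).
\]
The density of $\post$ with respect to $\pi$ is proportional to $e^{-nh_t(\mle)}$. Therefore, for every Borel set $A$,
\begin{equation}\label{step1}
\post(A)\ge e^{-C_1nQ(|w_n|)}\,\frac{Z(3n/2,A)}{Z(n/2)} .
\end{equation}

\emph{Step 2: moving mass along $K$.} Choose a nonzero $a\in E$ so small that $\te\pm2a\in K$ and the closed ball of radius $2|a|$ about $\te$ lies in $\Theta$. Let $U$ be the open ball of radius $\vep=|a|/4$ about $\te$. For $t\in U$, put $t'=(t+\te+a)/2$. Then $3|a|/8\le|t'-\te|\le|a|$, so that $t'\notin U$. Moreover,
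\[
D(\te,t')\le2D(\te+a,t')\le2D(\te+a,t)\le4D(\te,t).
\]
The first inequality holds because $D(\cdot,t')$ is affine and nonnegative on $K$, and $\te+a$ is the midpoint of $\te$ and $\te+2a$. The second is Lemma \ref{geom}(b). The third holds in the same way as the first, because $\te$ is the midpoint of $\te+a$ and $\te-a$.

The map $t\mapsto t'$ has Jacobian $2^{-d}$, and the prior density is bounded above and away from zero on the closed ball. Hence $Z(\lambda,U^c)\ge\kappa Z(4\lambda,U)$. Since also $Z(\lambda,U^c)\ge Z(4\lambda,U^c)$, we obtain
\begin{equation}\label{step2}
Z(\lambda,U^c)\ge\kappa\,Z(4\lambda)\qquad(\lambda>0).
\end{equation}

\emph{Step 3: choice of the sample sizes.} The function $Z$ is nonincreasing and at most one. By Lemma \ref{geom}(a), $D(\te,t)\le C|t-\te|$ on $U$. Integration over the ball of radius $\vep/\lambda$ gives $Z(\lambda)\ge\kappa\lambda^{-d}$ for $\lambda\ge1$. By telescoping,
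\[
\sum_{j=1}^J\log_2\frac{Z(2^{j-1})}{Z(2^{j+4})}\le5\log_2\frac1{Z(2^{J+4})}\le5dJ+C .
\]
The terms are nonnegative. So the deterministic set $\cJ$ of those $j$ whose term is at most $10d$ has lower density at least $1/2$. For $n\in\BN_j$ we have $n/2\ge2^{j-1}$ and $6n\le2^{j+4}$. Thus \eqref{step1} and \eqref{step2} give, for $\mle$ near $\te$,
\begin{equation}\label{key}
\post(U^c)\ge\kappa\,e^{-C_1nQ(|w_n|)},\qquad n\in\bigcup_{j\in\cJ}\BN_j .
\end{equation}

\emph{Step 4: conclusion.} Under the hypothesis of (b), $nQ(|w_n|)\le Cn|w_n|^2$, which has bounded mean. By Markov's inequality, the right-hand side of \eqref{key} exceeds a fixed positive number with probability at least $1/2$. This proves (b).

Part (a) is immediate from \eqref{key} if $c=0$. If $c\ge2$, it follows from \eqref{key} and Lemma \ref{walk}(b). If $c=1$, then $d=m+1\ge2$, and we apply Lemma \ref{walk}(b) to a two-dimensional subspace of $V$ containing $W$. This suffices, because enlarging $W$ can only increase $|w_n|$.
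\end{proof}

We now construct the losses needed for Proposition \ref{pos}. Let $V=E\oplus W$ be an orthogonal decomposition with $\dim E=m\ge1$ and $\dim W=c\ge1$. Let $o=(1/k,\dots,1/k)$, and choose $\rho>0$ such that the closed ball $\mathcal B$ of radius $2\rho$ about $o$ lies in $\Theta$. For $t$ and $x$ in the closure of $\Theta$, write
\[
t=o+u+v,\qquad x=o+u_0+w,\qquad u,u_0\in E,\quad v,w\in W,
\]
and put
\[
s(u)=2-|u|^2,\qquad z=v/s(u),\qquad z_0=w/s(u_0).
\]
Since $|t-o|<1$, we have $1<s(u)\le2$ and $|z|<1$. The same holds for $s(u_0)$ and $z_0$.

Let $L$ be a gauge such that
\begin{equation}\label{smooth}
L\in C^1(0,1)\quad\text{and}\quad r^{1/2}L(r)\ \text{is nondecreasing.}
\end{equation}
Put $\gamma(r)=rL(r)$, which is at most $r^{1/2}$ for $r\le1$, and define
\[
G(z)=\int_0^{|z|}\gamma(r)\,\diff r,\qquad
\Lambda(z)=\ip{z}{\nabla G(z)}-G(z),\qquad
\varphi(u)=(|u|-\rho)_+^4 .
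\]
For a differentiable function $F$, write $B_F(y_0,y)=F(y_0)-F(y)-\ip{\nabla F(y)}{y_0-y}$. Consider
\begin{equation}\label{loss}
R(x,t)=C_0+\Lambda(z)\{2+|u|^2-2\ip{u_0}{u}\}-\ip{w}{\nabla G(z)}-\varphi(u)-\ip{\nabla\varphi(u)}{u_0-u}.
\end{equation}
This is bounded, and it is affine in $x$. We let $\ell_i(t)$ be its value when $x$ is the $i$th vertex of the simplex, with $C_0$ so large that $\ell\ge0$. The underlying convex function is $s(u)G(v/s(u))+\varphi(u)$, built from the usual perspective of $G$.

\begin{lemma}\label{constr}
The loss defined by \eqref{loss} satisfies $|\ell(t)-\ell(t')|\le C\gamma(|t-t'|)$ on $\Theta$, and
\begin{equation}\label{Dformula}
D(x,t)=s(u_0)B_G(z_0,z)+\Lambda(z)|u-u_0|^2+B_\varphi(u_0,u).
\end{equation}
Moreover, with $\bar r=\max(|z|,|z_0|)>0$,
\begin{equation}\label{bounds}
B_G(z_0,z)\ge\tfrac14L(\bar r)|z-z_0|^2,\qquad \tfrac14Q(|z|)\le\Lambda(z)\le Q(|z|),
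\end{equation}
and
\begin{equation}\label{upperB}
B_G(z_0,z)\le L(|z_0|)\,|z-z_0|^2\qquad\text{if } |z-z_0|\le|z_0|/2 .
\end{equation}
The loss is proper. Its only tie set which is not a singleton is $K_0=\{o+u:u\in E,\ |u|\le\rho\}$.
\end{lemma}

\begin{proof}
The function $G$ is $C^1$, with $\nabla G(z)=L(|z|)z$ and $\nabla G(0)=0$. At $|z|=r\in(0,1)$, the eigenvalues of its Hessian belong to $\{L(r),\,L(r)+rL'(r)\}$. By \eqref{smooth} they lie in $[L(r)/2,L(r)]$. The gradient is absolutely continuous along every segment in the unit ball, including those through the origin. Taylor's formula with integral remainder therefore gives the first bound in \eqref{bounds}. It also gives \eqref{upperB}, since $L(r/2)\le2L(r)$. The bounds on $\Lambda$ follow from $\Lambda(z)=B_G(0,z)$ and $G\ge0$.

Let $h=|z-z'|>0$. If $|z|\ge2h$, the Hessian bound gives $|\nabla G(z)-\nabla G(z')|\le hL(h)=\gamma(h)$. Otherwise this difference is at most $\gamma(2h)+\gamma(3h)\le5\gamma(h)$. Now $\ell(t)$ is a Lipschitz function of the bounded variables $u$, $z$ and $\nabla G(z)$, and $t\mapsto(u,z)$ is Lipschitz. The bound on $|\ell(t)-\ell(t')|$ follows, because $h\le\gamma(h)$ and $\gamma(\lambda h)\le\lambda\gamma(h)$ for $\lambda\ge1$.

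The expression in braces in \eqref{loss} equals $s(u_0)+|u-u_0|^2$. Also $w=s(u_0)z_0$, and
\[
G(z_0)+\Lambda(z)-\ip{z_0}{\nabla G(z)}=B_G(z_0,z).
\]
So $R(x,t)-C_0+s(u_0)G(z_0)+\varphi(u_0)$ equals the right-hand side of \eqref{Dformula}. That side vanishes at $t=x$, which proves \eqref{Dformula}. Since $\varphi$ is convex, all three terms are nonnegative and the loss is proper.

Clearly $D=0$ on $K_0\times K_0$. Conversely, let $D(x,t)=0$. Then $z=z_0$. If $z\ne0$, then $u=u_0$ and hence $t=x$. If $z=0$, then $v=w=0$, and $B_\varphi(u_0,u)=0$ implies $\nabla\varphi(u)=\nabla\varphi(u_0)$. The map $\nabla\varphi$ vanishes exactly on $\{|u|\le\rho\}$ and is injective outside it. So either $t=x$ or both points lie in $K_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pos}]
\emph{Step 1: choice of the gauge.} In case (a) we have $c\ge3$, and we put $q=(c-2)/2$. In case (b) we put $q=1$. Define $L$ by
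\[
L(r)^{-q}=\frac q2\int_1^\infty\lambda^{-1-q/2}L_\omega(\lambda r)^{-q}\,\diff\lambda
=\frac q2\,r^{q/2}\int_r^\infty y^{-1-q/2}L_\omega(y)^{-q}\,\diff y .
\]
The first expression is an average with respect to a probability density in $\lambda$. It shows that $L$ is nonincreasing and that $1\le L\le L_\omega$. The second shows that $L$ is $C^1$ and that $r^{1/2}L(r)$ is increasing. So $L$ is a gauge satisfying \eqref{smooth}. In case (a), Fubini's theorem gives
\[
\int_0^1L(r)^{-q}\,\frac{\diff r}{r}=\frac q2\int_1^\infty\lambda^{-1-q/2}\{I_c(\omega)+\ln\lambda\}\,\diff\lambda<\infty .
\]
In case (b), $L_\omega(r)\to\infty$ as $r\to0$, and so $L(r)\to\infty$ by dominated convergence.

Let $\ell$ be the loss of Lemma \ref{constr}. It belongs to $C^\omega$, because $\gamma(h)\le hL_\omega(h)\le2\omega(h)$ for $h\le2$. Let $\pi$ be a regular prior. By Lemma \ref{easy}(b), the posterior is strongly consistent at every point outside $K_0$. It remains to consider $\te=o+u_*\in K_0$.

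Take $x=\mle$ in the notation above, so that $w=w_n$, and put $r=|z_0|$ and $M_n=nQ(r)$. Since $r\ge|w_n|/2$, we have $M_n\ge nQ(|w_n|)/4$. By Lemma \ref{walk}, $M_n\to\infty$, almost surely in case (a) and in probability in case (b). Moreover, by Hoeffding's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{rate}
n^{1/3}|\mle-\te|\to0\qquad P_\te\text{-a.s.}
\end{equation}
Fix $0<\vep<\rho$ and let $A_n=\{t\in\mathcal B:|u-u_0|\ge\vep\}$. We claim that, almost surely for all large $n$,
\begin{equation}\label{claim}
\post(A_n)\le C\,e^{-\vep^2M_n/64}\qquad\text{whenever } \vep^2M_n\ge16 .
\end{equation}
To prove this we integrate in the coordinates $(u,z)$. The Jacobian $s(u)^c$ lies in $[1,2^c]$, and the prior density is bounded above and away from zero on $\mathcal B$.

\emph{Step 2: the numerator.} Let $t\in A_n$ and $\bar r=\max(r,|z|)$. If $|z|\ge\bar r/2$, then $\Lambda(z)\ge Q(\bar r)/16$ by \eqref{bounds} and \eqref{Q}. If $|z|<\bar r/2$, then $|z-z_0|\ge\bar r/2$, and so $B_G(z_0,z)\ge Q(\bar r)/16$. In both cases, \eqref{Dformula} and \eqref{Q} give
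\[
nD(\mle,t)\ge\frac{\vep^2}{16}\,nQ(\bar r)\ge\frac{\vep^2M_n}{16}\max\Big(1,\frac{|z|}{r}\Big)\ge\frac{\vep^2M_n}{32}+\frac{|z|}{2r}.
\]
Therefore
\begin{equation}\label{num}
\int_{A_n}e^{-nD(\mle,t)}\,\pi(\diff t)\le C\,r^c\,e^{-\vep^2M_n/32}.
\end{equation}

\emph{Step 3: the denominator.} Put $\delta=\vep/18$, so that $5\delta^2\le\vep^2/64$. Let $A_n'$ be the set of points $t$ with
\[
|u|\le\rho,\qquad|u-u_*|\le\delta/2,\qquad|z-z_0|\le\delta r .
\]
For large $n$ we have $A_n'\subset\mathcal B$ and $\pi(A_n')\ge\kappa r^c$, and $|u-u_0|\le\delta$ on $A_n'$. On this set, Lemma \ref{constr} gives
\[
B_G(z_0,z)\le\delta^2Q(r),\qquad \Lambda(z)\le Q(3r/2)\le\tfrac94Q(r).
\]
Also $B_\varphi(u_0,u)=\varphi(u_0)\le|u_0-u_*|^4\le1/n$ there, by \eqref{rate}. Thus $nD(\mle,t)\le5\delta^2M_n+1$ on $A_n'$, and
\begin{equation}\label{den}
\int_\Theta e^{-nD(\mle,t)}\,\pi(\diff t)\ge\kappa\,r^c\,e^{-\vep^2M_n/64}.
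\end{equation}
Dividing \eqref{num} by \eqref{den} proves \eqref{claim}.

\emph{Step 4: conclusion.} By \eqref{claim}, $\post(A_n)\to0$, almost surely in case (a) and in probability in case (b). Let $U\subset\mathcal B$ be the open $\vep$-neighbourhood of $K_0$. By Lemma \ref{easy}(b), $\post(U)\to1$ almost surely. A point of $U\setminus A_n$ has $|v|<\vep$ and $|u-u_0|<\vep$, so it lies within $3\vep$ of $\te$ for large $n$. Since $\vep$ can be arbitrarily small, consistency at $\te$ follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
By Lemma \ref{easy}, statement (i) fails exactly when some proper loss in $C^\omega$ has a tie set of dimension $m\ge1$ and a strongly consistent posterior. By Propositions \ref{neg}(a) and \ref{pos}(a), this happens exactly when $I_c(\omega)<\infty$ for some $0\le c\le k-2$. As $I_c(\omega)$ is nonincreasing in $c$, this means that $I_{k-2}(\omega)<\infty$, which is the negation of (ii).

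In the same way, Propositions \ref{neg}(b) and \ref{pos}(b) show that the weak version of (i) fails exactly when $k-2\ge1$ and $\omega(r)/r$ is unbounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prior}]
Use \eqref{loss} with $m=k-2$, $c=1$ and $L\equiv1$, and with $\varphi$ replaced by zero. Identifying $W$ with $\BR$, we get
\[
R(x,t)=C_0+\tfrac12z^2\{s(u_0)+|u-u_0|^2\}-wz .
\]
This loss is real analytic. Formula \eqref{Dformula} holds without its last term. So the loss is proper, and its only tie set which is not a singleton is $K_1=\{t\in\Theta:z=0\}$. Let the prior density be proportional to $e^{-1/|z|}$, with value zero on $K_1$. It is bounded and continuous, and the prior has full support. By Lemma \ref{easy}(b), only the points $\te=o+u_*\in K_1$ need to be considered.

Take $x=\mle$, $N=n^{1/3}$ and $y=Nz$. The Lebesgue density of $\post$ is proportional to $e^{-N\Psi_n(u,y)}$, where
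\[
\Psi_n(u,y)=\tfrac12y^2\{s(u_0)+|u-u_0|^2\}-Nw_ny+1/|y| .
\]
Let $\Psi(u,y)=\frac12y^2\{s(u_*)+|u-u_*|^2\}+1/|y|$, and note that $\Psi\ge\kappa(y^2+|y|)$. By \eqref{rate}, almost surely $u_0\to u_*$ and $Nw_n\to0$. Hence $\Psi_n/\Psi\to1$, uniformly in $|u|<1$ and $y\ne0$.

The minimum of $\Psi(u,\cdot)$ is $\frac32\{s(u_*)+|u-u_*|^2\}^{1/3}$. Call $\mu$ its value at $u=u_*$. Given $\vep>0$, there is $\eta>0$ such that $\Psi\ge\mu+2\eta$ when $|u-u_*|\ge\vep$. For large $n$ the same holds when $|z|\ge\vep$, since then $|y|\ge N\vep$. On the other hand, $\Psi\le\mu+\eta$ on a small fixed ball about a minimizer $(u_*,y_*)$. For large $n$, this ball corresponds to a subset of $\Theta$ of volume at least $\kappa/N$. Therefore, almost surely,
\[
\post(|u-u_*|\ge\vep\ \text{or}\ |z|\ge\vep)\le CN\,e^{-N\{\eta-o(1)\}}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
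By Lemma \ref{easy}, strict propriety implies strong consistency, and weak consistency implies propriety. Put $H(t)=R(t,t)$. For a proper loss, Lemma \ref{geom}(a) gives
\begin{equation}\label{grad}
H(x)-H(t)-\ip{x-t}{\ell(t)}=-D(x,t)=o(|x-t|)\qquad(x\to t).
\end{equation}

Let $k=2$, and identify a point of $\Theta$ with its first coordinate. If $\ell$ is proper but not strictly proper, it is constant on an interval by Lemma \ref{geom}(c). The posterior probabilities of two disjoint open subintervals then keep a fixed positive ratio, so weak consistency fails. This proves the equivalence of the three properties.

Next, $R(x,t)=H(t)+(x-t)g(t)$. In view of \eqref{grad}, the loss is strictly proper if and only if $H'=g$ and $H$ is strictly concave. This is condition (a). If $f\in C^1(0,1)$, then
\[
H'(x)-g(x)=xf'(x)-(1-x)f'(1-x).
\]
When this vanishes identically, $g'(x)=f'(x)/(1-x)$. So $g$ is then strictly decreasing exactly when $f$ is.

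Let $k\ge3$, and suppose that the posterior is weakly consistent, so that $\ell$ is proper. Let $\Phi$ be a primitive of $f$, and put $\psi(x)=xf(x)-\Phi(x)$. By \eqref{grad}, the function $\sum_i\psi(t_i)=H(t)-\sum_i\Phi(t_i)$ has zero derivative on $\Theta$, and so it is constant. Varying two coordinates gives
\[
\psi(x)+\psi(y)=2\psi\{(x+y)/2\}\qquad(x,y>0,\ x+y<1).
\]
By continuity, $\psi$ is affine on $(0,1/2)$. For $x\ge1/2$, taking $y<1-x$ shows that the same affine formula holds at $x$. Thus $xf(x)-\Phi(x)$ is affine on $(0,1)$, with slope $-M$, say. It follows that $f\in C^1(0,1)$ and $xf'(x)=-M$, that is, $f(x)=-M\ln x+M'$.

Since $f\ge0$, both constants are nonnegative. The value $M=0$ is excluded, because the posterior would then equal the prior. Conversely, for $M>0$ we have $D(x,t)=M\,\KL(x,t)$, and the loss is strictly proper.
\end{proof}

\section*{References}
\begingroup
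\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Acz\'el, J., Pfanzagl, J., 1966. Remarks on the measurement of subjective probability and information. Metrika 11, 91--105.

Berk, R.H., 1966. Limiting behavior of posterior distributions when the model is incorrect. Ann. Math. Statist. 37, 51--58.

Bissiri, P.G., Holmes, C.C., Walker, S.G., 2016. A general framework for updating belief distributions. J. R. Stat. Soc. B 78, 1103--1130.

Bissiri, P.G., Walker, S.G., 2010. On Bayesian learning from Bernoulli observations. J. Statist. Plann. Inference 140. arXiv:0902.2544.

Bissiri, P.G., Walker, S.G., 2012. On Bayesian learning via loss functions. J. Statist. Plann. Inference 142.

Dvoretzky, A., Erd\H{o}s, P., 1951. Some problems on random walk in space. In: Proc. Second Berkeley Symp. Math. Statist. Probab., 353--367.

Fischer, P., 1972. On the inequality $\sum p_if(p_i)\ge\sum p_if(q_i)$. Metrika 18, 199--208.

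Gneiting, T., Raftery, A.E., 2007. Strictly proper scoring rules, prediction, and estimation. J. Amer. Statist. Assoc. 102, 359--378.

Kochen, S., Stone, C., 1964. A note on the Borel--Cantelli lemma. Illinois J. Math. 8, 248--251.

Martin, R., Syring, N., 2022. Direct Gibbs posterior inference on risk minimizers: construction, concentration, and calibration. arXiv:2203.09381.

McGoff, K., Mukherjee, S., Nobel, A., 2022. Gibbs posterior convergence and the thermodynamic formalism. Ann. Appl. Probab. 32. arXiv:1901.08641.

Mildner, T., 2026. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

Miller, J.W., 2021. Asymptotic normality, concentration, and coverage of generalized posteriors. J. Mach. Learn. Res. 22. arXiv:1907.09611.

Pacchiardi, L., Khoo, S., Dutta, R., 2024. Generalized Bayesian likelihood-free inference. Electron. J. Stat. 18. arXiv:2104.03889.

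Savage, L.J., 1971. Elicitation of personal probabilities and expectations. J. Amer. Statist. Assoc. 66, 783--801.

Williamson, R.C., Vernet, E., Reid, M.D., 2016. Composite multiclass losses. J. Mach. Learn. Res. 17.

\endgroup
\end{document}
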